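# Structure estimation for Ising models on sparse random graphs: the covariance matrix suffices at every temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph of a binary model on a tree can be read from its inverse covariance matrix. We show that the ordinary covariance matrix also reveals the graph of an Ising model on a sparse Erdős–Rényi graph, at every temperature and for couplings of either sign. At the population level, we prove that a suitable resolvent of the inverse covariance matrix decays with graph distance, even when the correlations themselves do not. For continuously distributed couplings, this yields a polynomial-time method based on nodewise linear regression. It recovers the signed neighborhoods of all but an arbitrarily small fraction of the $p$ vertices from covariances known to constant entrywise accuracy. In particular, $O(\log p)$ samples suffice, even when observations are incomplete or pooled. No correlation decay, replica symmetry or incoherence condition is assumed.

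## 1. Introduction

The zeros of a Gaussian inverse covariance matrix are the missing edges of the graphical model. Loh and Wainwright [11] asked how much of this relationship survives for discrete variables. They showed that it holds for binary models on trees and, more generally, on graphs with singleton separators. For other graphs, they augmented the covariance matrix with products of variables, indexed by the cliques of a triangulation or by candidate neighborhoods. Their tree methods need only an entrywise estimate of the covariance matrix, so they are easily corrected for missing data.

This leaves open whether a graph with many cycles can be recovered efficiently from the ordinary covariance matrix. On locally tree-like graphs, low-order methods are known to succeed at high temperature: see Anandkumar et al. [1] for conditional independence tests, and Meng, Obuchi and Kabashima [14] for the Lasso in the paramagnetic phase. Bento and Montanari [2] showed that several simple methods fail once long-range correlations appear. Nguyen and Berg [18] describe the same failure for the mean-field and Bethe inversion formulas, and their remedy requires clustering complete samples.

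Algorithms that work at all temperatures use more information. They require complete samples [3, 21], or moments whose order grows with the interaction strength [10]. In the worst case, computing parameters from first and second moments is intractable unless $\mathrm{NP}=\mathrm{RP}$ [4, 17].

We show that on sparse random graphs, temperature is no obstacle to recovery from second moments. Our setting includes the Viana–Bray spin glass [20], whose low-temperature phase is expected to break replica symmetry [15]. Theorem 1 shows that a regularized transform of the covariance matrix is small between distant vertices and is not small on edges. Theorem 2 turns this into an algorithm. To our knowledge, it is the first guarantee for graph selection from covariances that covers diluted spin glasses at all temperatures. The guarantee concerns most vertices rather than all of them, and its constants are very large.

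The local part of our analysis follows the Bethe state decomposition of Coja-Oghlan and Perkins [6], which rests on the pinning lemma [16, 19]. That theory controls a typical pair of distant vertices. Graph selection needs more, since every one of the $p$ distant vertices is a potential false neighbor. Excluding all of them at once is the main work of this paper.

Section 2 defines the model and the matrices we study. Section 3 contains the population-level results, and Section 4 gives the algorithm and its guarantees. Supporting proofs are in the Appendix.

## 2. Background and problem setup

### 2.1. Ising models on random graphs

Fix $c,\beta>0$. Let $G=(V,E)$ be the random graph on $V=\{1,\dots,p\}$ that contains each edge independently with probability $c/p$. Independently, draw i.i.d. couplings $\theta_{sv}$ from a law $\pi$ on $[-\beta,\beta]$, and i.i.d. fields $h_s$ from any law on $[-\beta,\beta]$. The Ising model is
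$$\mu(x)\propto\exp\Big\{\sum_{s\in V}h_sx_s+\sum_{(s,v)\in E}\theta_{sv}x_sx_v\Big\},\qquad x\in\{-1,1\}^p .$$
Let $\Sigma$ be its covariance matrix and $\Gamma=\Sigma^{-1}$. We write $\langle f\rangle_\nu$ and $\|f\|_\nu$ for the mean and $L^2$-norm under a spin distribution $\nu$. The symbols $\mathbb P$ and $\mathbb E$ refer to all other randomness.

Let $u$ be a uniformly random vertex. Its *$r$-neighborhood* consists of the edges with an endpoint at distance less than $r$ from $u$. For fixed $r$, it is a tree with probability tending to one, and its shape converges in distribution. The size of the ball $B_r(u)$ has bounded second moment. We call the vertices at depth less than $r$ *interior*, and those at depth $r$ *terminals*.

Condition on the shape $\mathcal T$ and on the interior vertices. Let $V_0$ be the set of remaining vertices and $\nu_0$ the Ising model induced on $V_0$. Suppose the terminals $b_1,\dots,b_K$ are joined to interior vertices $v_1,\dots,v_K$ by couplings $\theta_1,\dots,\theta_K$. Writing $y$ for the interior spins and $x$ for the others,
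$$\mu(y,x)\propto\Phi(y)\,\nu_0(x)\prod_{i=1}^K\varphi_i,\qquad \varphi_i=\exp(\theta_iy_{v_i}x_{b_i}),\tag{2.1}$$
where $\Phi$ collects the interior terms.

The terminals are a uniform sample without replacement from $V_0$, independent of $\nu_0$ and of the parameters on the tree. At a vanishing cost in total variation, we may take them to be i.i.d. uniform on $V_0$. The same applies to any bounded number of auxiliary uniform vertices. We call this the *cavity representation*. Since finitely many shapes carry almost all the probability, it suffices to treat one shape at a time.

### 2.2. Residual covariance matrices

A *penalty* is a function $\Omega(w)=\lambda\|w\|_2^2+\kappa\|w\|_1^2$ with $\lambda>0$ and $0\le\kappa\le1$. This is a variant of the elastic net [22], and $\sqrt\Omega$ is a norm. For a spin distribution $\nu$, consider
$$\mathcal E_u(\nu,\Omega)=\min_{a\in\mathbb R,\;w\in\mathbb R^p}\Big\{\big\langle(X_u-a-w\cdot X)^2\big\rangle_\nu+\Omega(w)\Big\}\in[0,1].\tag{2.2}$$
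The response $X_u$ is itself one of the predictors. A large $\lambda$ forces $w$ to be spread over many coordinates, so that the regression captures only collective fluctuations.

Let $Z_u=X_u-a-w\cdot X$ be the optimal residual. The *residual covariance matrix* has entries
$$R_{us}(\nu,\Omega)=\langle Z_uX_s\rangle_\nu\in[-1,1].$$
For $\nu=\mu$, its $u$th row is $\Sigma(e_u-w)$, which depends only on $\Sigma$. When $\kappa=0$, it is a resolvent of the inverse covariance matrix:
$$R=(\Gamma+\lambda^{-1}I)^{-1}.\tag{2.3}$$
Thus $R$ damps the large eigenvalues of $\Sigma$, much as in factor-adjusted covariance estimation [8]. The $\ell_1$ term makes this operation stable under entrywise errors.

### 2.3. Choice of penalties

The spectrum of $\Sigma$ may have mass at many scales, so we use a long list of widely separated penalties. Given an integer $J$, set $D_0=J$ and $D_{i+1}=\lceil\exp\exp\exp D_i\rceil$. For $0\le j\le J+1$, define
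$$\Omega_j(w)=D_j\|w\|_2^2+\kappa_j\|w\|_1^2,\quad\kappa_j=\frac1{D_{2J+3-j}},\qquad \Omega_j^*(w)=\frac{p}{D_{J+1-j}}\|w\|_2^2 .$$
Both sequences increase with $j$. From now on, $j$ is uniform on $\{1,\dots,J\}$ and independent of the model and of $u$. We put
$$R=R(\mu,\Omega_j),\qquad R^*=R(\mu,\Omega_j^*).$$

Throughout, $o(1)$ denotes a quantity that vanishes when **first $p\to\infty$ and then $J\to\infty$**. An event holds *with high probability* (w.h.p.) if its probability is $1-o(1)$.

**Example 1.** Take a chain on three vertices with $\tanh\theta=1/2$ on both edges. Average the covariance matrices of two models, one with zero fields and one whose end spins are frozen to opposite values. The result is
$$\begin{pmatrix}1/2&1/4&1/8\\1/4&1&1/4\\1/8&1/4&1/2\end{pmatrix}.$$
Its inverse is nonzero at position $(1,3)$, so averaging over boundary conditions destroys the zero pattern. However, the entries still decrease along the chain. Our algorithm uses this ordering.

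## 3. Residual covariances and graph structure

### 3.1. Locality

Our first result is an asymptotic counterpart of Theorem 1 of [11] that requires no triangulation or augmentation.

**Theorem 1 (Locality at every temperature).**

(a) *For every $\varepsilon\in(0,1)$ there is an integer $r\le(2/\varepsilon)^{C(\beta)}$ such that, w.h.p.,*
$$|R_{us}|\le\varepsilon\quad\text{for every } s \text{ with } \operatorname{dist}(u,s)\ge r .$$

(b) *If $\pi$ has no atoms, then for every $\varepsilon>0$ there is $\tau>0$ such that, with probability at least $1-\varepsilon-o(1)$, every neighbor $v$ of $u$ satisfies $|R_{uv}|>\tau$.*

*Both statements remain true if all $\kappa_j$ are replaced by zero, in which case $R$ is the resolvent (2.3) with $\lambda=D_j$.*

Part (a) makes no assumption on $\pi$, and its radius does not depend on the mean degree $c$.

### 3.2. Ordering within a neighborhood

Theorem 1 confines the large entries of a row to a ball. The matrix $R^*$ identifies the neighbors within that ball.

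**Proposition 1.** *Fix $r\ge2$ and $\varepsilon>0$. W.h.p., the $r$-neighborhood of $u$ is a tree $\mathcal T$, and there is a symmetric matrix $\bar\Sigma$ with $|R^*_{sv}-\bar\Sigma_{sv}|\le\varepsilon$ for all $s,v\in\mathcal T$, such that:*

(i) *if $v\ne s'$ lies on the path from $s$ to $s'$, then $|\bar\Sigma_{ss'}|\le\tanh(\beta)\,|\bar\Sigma_{sv}|$;*

(ii) *if $v$ is a neighbor of $u$ and both have degree at most $d$, then $\bar\Sigma_{uv}$ has the sign of $\theta_{uv}$, and $|\bar\Sigma_{uv}|\ge c_1|\theta_{uv}|$ for a constant $c_1=c_1(\beta,d)>0$.*

The proof is in Appendix B.

### 3.3. Conditional regressions

For $A\subseteq V$, solve (2.2) separately under each conditional law $\nu(\cdot\mid X_A)$. Let $\mathcal E_u^A$ be the average optimal value and $Z_u^A$ the residual. For $A\subseteq B$, set
$$\Delta_u(A,B)=\mathcal E_u^A-\mathcal E_u^B\ge0 .$$
We display the arguments $\nu$ and $\Omega$ only when needed. The next three lemmas are proved in Appendix A.

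**Lemma 1.** *Let $\nu$ be strictly positive and $A\subseteq B$.*

(a) *If $(a,w)$ depends only on $X_B$ and has residual $Z$, then $\langle Z^2+\Omega(w)\rangle\ge\mathcal E_u^B+\|Z-Z_u^B\|^2$. In particular, for $\Omega\le\Omega'$,*
$$\|Z_u^A-Z_u^B\|^2\le\Delta_u(A,B),\qquad\|Z_u(\Omega)-Z_u(\Omega')\|^2\le\mathcal E_u(\Omega')-\mathcal E_u(\Omega).$$

(b) *If $(\alpha,\omega)$ depends only on $X_B$, then $|\langle Z_u^B(\alpha+\omega\cdot X)\rangle|\le\langle\Omega(\omega)\rangle^{1/2}$.*

(c) *If $d\nu'/d\nu$ is a positive function of $X_B$ bounded by $L$, then $Z_u^B$ is the same for $\nu$ and $\nu'$, and $\Delta_u(A,B;\nu')\le L\,\Delta_u(A,B;\nu)$.*

On average over the vertices, weakening the penalty helps at least as much as conditioning on a fixed set. Write $e^A(\Omega)=p^{-1}\sum_s\mathcal E_s^A(\nu,\Omega)$ and $e=e^\varnothing$.

**Lemma 2.** *Let $\Omega$ and $\Omega_-$ have parameters $(\lambda,\kappa)$ and $(\lambda_-,\kappa_-)$, with $\lambda\le p$. For $q=2^{|A|}$ and $0<\eta\le1$,*
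$$e(\Omega_-)\le e^A(\Omega)+3\eta+\frac{14q^2\lambda_-}{\eta^2\lambda}+\kappa_-\,4^{26q^3/(\kappa\eta^2)} .$$
*The last term is omitted if $\kappa=\kappa_-=0$.*

We also need some auxiliary randomness. Put $N=\lceil e^{D_j}\rceil$. Let $U$ consist of $k$ i.i.d. uniform vertices, with $k$ uniform on $\{0,\dots,N-1\}$. Independently, let $\Omega'=2^{N^2+i}\,\Omega_j$, with $i$ uniform on $\{1,\dots,N\}$. For large $J$, we have $\Omega_j\le\Omega'\le\Omega_{j+1}$.

For a set $I$ of terminal indices, let $A_I=\{b_i,v_i:i\in I\}$. Conditioning on a few terminal edges has little effect at the root.

**Lemma 3.** *Fix $M$ and $r$, and put $L=e^{2\beta M}$. W.h.p., every $I$ with $|I|\le M$ satisfies*
$$\Delta_u(\varnothing,A_I;\mu,\Omega_j)\le 2L^2/r,\qquad\Delta_u(\varnothing,A_I\cup U;\mu,\Omega')\le2L^2/r .$$

### 3.4. Proof of Theorem 1(a)

The argument plays two facts against each other. A vertex $s$ with large $R_{us}$ can be placed in a short list without knowing $b_i$, for all but a few indices $i$. Yet any fixed $s$ is very unlikely to have large $R_{us}$. Since the terminals are independent, these facts together rule out such a vertex.

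Take the least $M$ with $(1-e^{-2\beta}/2)^M\le\varepsilon/4$, and set
$$L=e^{2\beta M},\qquad\eta=\varepsilon/(8L),\qquad r=\lceil2L^2/\eta^2\rceil .$$
This $r$ obeys the stated bound. Let $\mathcal G$ be the event that the conclusions of Lemma 3 hold and $\mathcal E_u(\mu,\Omega')-\mathcal E_u(\mu,\Omega_j)\le\eta^2$. The last difference has mean at most $1/J$, by telescoping over $j$. Hence $\mathcal G$ holds w.h.p.

Fix a shape and use the cavity representation. Constants $C$ may depend on $(\mathcal T,\beta,\varepsilon)$, but not on $p$, $J$ or $j$. If $K=0$, the interior is independent of $X_{V_0}$, the optimal $w$ vanishes on $V_0$, and $R_{us}=0$ for $s\in V_0$. So assume $K\ge1$. Let $\mu^I$ denote the model (2.1) with the factors $\varphi_i$, $i\in I$, removed.

**Step 1: Short lists.** Let $|I|=M$. As in the Fortuin–Kasteleyn expansion [9], write $\varphi_i=e^{-\beta}/2+\psi_i$, where $0<\psi_i\le(1-e^{-2\beta}/2)\varphi_i$. Expanding the product over $I$ gives a mixture
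$$\mu=\sum_{S\subseteq I}P_S\,\mu_{I,S},\qquad\mu_{I,S}\propto\mu^I\prod_{i\in S}\psi_i,\qquad P_I\le\varepsilon/4 .$$
The component $\mu_{I,S}$ does not involve $b_i$ for $i\in I\setminus S$. All components have the same conditional law given $X_{A_I}$. Therefore Lemma 1(a), with penalty $\Omega_j$, gives
$$\sum_SP_S\|Z_u(\mu)-Z_u(\mu_{I,S})\|^2_{\mu_{I,S}}\le\mathcal E_u(\mu)-\sum_SP_S\,\mathcal E_u(\mu_{I,S})\le\Delta_u(\varnothing,A_I;\mu).$$
On $\mathcal G$, it follows that $|R_{us}-\sum_SP_SR_{us}(\mu_{I,S})|\le\eta$ for every $s$. Thus
$$|R_{us}|>\varepsilon\quad\Longrightarrow\quad|R_{us}(\mu_{I,S})|>\varepsilon/2\ \text{ for some }S\subsetneq I.\tag{3.1}$$

Let $\mathcal L_i$ be the set of $s$ such that $|R_{us}(\mu_{I,S})|>\varepsilon/2$ for some $S\subseteq I$ with $|I|=M$ and $i\in I\setminus S$. This list does not depend on $b_i$.

If a row has $m$ entries larger than $\varepsilon/2$ in absolute value, Lemma 1(b) applied to their sign vector gives $(m\varepsilon/2)^2\le D_jm+\kappa_jm^2$. For large $J$, this forces $m\le8D_j/\varepsilon^2$. Hence
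$$|\mathcal L_i|\le CD_j.\tag{3.2}$$
By (3.1), on $\mathcal G$ every $s$ with $|R_{us}|>\varepsilon$ is missing from fewer than $M$ of the lists.

**Step 2: A fixed vertex is unlikely.** Now let $|I|<M$. Put $A'=\{v_i:i\in I\}$ and $B=A_I\cup U$, and define
$$\widetilde Z_I=Z_u^{A'\cup U}(\mu^I,\Omega').$$
The mutual densities of $\mu$ and $\mu^I$ are functions of $X_B$ bounded by $L$. On $\mathcal G$, Lemma 1 with penalty $\Omega'$ gives
$$\|\widetilde Z_I-Z_u^B\|_\mu^2\le L\,\Delta_u(A'\cup U,B;\mu^I)\le L^2\Delta_u(A'\cup U,B;\mu)\le L^2\eta^2 .$$
Both $Z_u^B$ and $Z_u(\mu,\Omega_j)$ are within $\eta$ of $Z_u(\mu,\Omega')$. Since $(L+2)\eta<\varepsilon/2$, on $\mathcal G$ we obtain
$$|R_{us}|>\varepsilon\quad\Longrightarrow\quad|\langle\widetilde Z_IX_s\rangle_\mu|>\varepsilon/2.\tag{3.3}$$

Write $b=(b_i)_{i\notin I}$, and let $\mathbb P_b$ denote probability over $b$ alone. We claim that there is a random variable $\chi$, not depending on the terminals, such that for all $|I|<M$, all $(b_i)_{i\in I}$ and all $s\in V_0$,
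$$\mathbb P_b\big(|\langle\widetilde Z_IX_s\rangle_\mu|>\varepsilon/2\big)\le\chi,\qquad\mathbb E\chi\le CN^{-1/2}.\tag{3.4}$$

To prove this, write $\mu^I(y,x)=W_b(y,x)\nu_0(x)$. The weight $W_b$ lies in $[C^{-1},C]$ and depends on $x$ only through $x_b$. For $\sigma\in\{-1,1\}^{A'}$, define
$$H_b^\sigma(x)=\sum_{y:\,y_{A'}=\sigma}W_b(y,x)\widetilde Z_I(y,x),\qquad g_{s,\sigma}(x)=e^{-\beta M}x_s\prod_{i\in I}e^{\theta_i\sigma_{v_i}x_{b_i}} .$$
Then
$$|\langle\widetilde Z_IX_s\rangle_\mu|\le L\sum_\sigma|\langle H_b^\sigma g_{s,\sigma}\rangle_{\nu_0}| .$$
The function $g_{s,\sigma}$ is bounded by one and does not depend on $b$. Let $b'$ be an independent copy of $b$. Bounding the operator norm of $\mathbb E_b[H_b^\sigma\otimes H_b^\sigma]$ by its Hilbert–Schmidt norm gives
$$\mathbb E_b\langle H_b^\sigma g_{s,\sigma}\rangle_{\nu_0}^2\le\big(\mathbb E_{b,b'}\langle H_b^\sigma H_{b'}^\sigma\rangle_{\nu_0}^2\big)^{1/2}=:\chi_{I,\sigma}.$$
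By Markov's inequality, the first part of (3.4) holds with $\chi=C\sum_{I,\sigma}\chi_{I,\sigma}$. It remains to show that $\mathbb E\chi_{I,\sigma}^2\le C/N$.

Let $\Pi_b=\langle\Omega'(w)\rangle_{\mu^I}$ be the penalty paid by the regression defining $\widetilde Z_I$. In the model with terminals $b$,
$$\langle H_b^\sigma H_{b'}^\sigma\rangle_{\nu_0}=\langle\widetilde Z_If\rangle_{\mu^I},\qquad f=\mathbf 1\{X_{A'}=\sigma\}\,H_{b'}^\sigma .$$
The function $f$ has the form $\alpha+\omega\cdot X$, with coefficients depending only on the spins in $B'=A'\cup U\cup b'$. The vector $\omega$ is a bounded scalar multiple of the restriction to $V_0$ of the regression vector for $b'$. The bounds on the weights therefore give $\|f\|_{\mu^I}\le C$ and $\langle\Omega'(\omega)\rangle_{\mu^I}\le C\,\Pi_{b'}$.

Replace $\widetilde Z_I$ by $Z_u^{B'}$ using Lemma 1(a), and then apply Lemma 1(b). This yields
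$$\langle H_b^\sigma H_{b'}^\sigma\rangle_{\nu_0}^2\le C\,\Delta_u(A'\cup U,B';\mu^I,\Omega')+C\,\Pi_{b'} .$$

Both terms telescope. For fixed $b$ and $\Omega'$, the mean of $\mathcal E_u^{A'\cup U}$ is a nonincreasing $[0,1]$-valued function of the number $k$ of draws in $U$. Adding $b'$ adds at most $K$ draws, so the mean of the $\Delta_u$ term is at most $K/N$. Next, using the $\Omega'$-minimizer as a competitor for the penalty $\Omega'/2$ shows that
$$\Pi_b\le2\big[\mathcal E_u^{A'\cup U}(\Omega')-\mathcal E_u^{A'\cup U}(\Omega'/2)\big].$$
The mean of this bound over $\Omega'$ is at most $2/N$. This proves (3.4).

**Step 3: Combining the bounds.** For $|I|<M$ and $s\in V_0$, let $\mathcal A_{I,s}$ be the event that $|\langle\widetilde Z_IX_s\rangle_\mu|>\varepsilon/2$ and $s\in\mathcal L_i$ for every $i\notin I$. By Step 1 and (3.3), a violation of part (a) on $\mathcal G$ implies one of these events.

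Fix everything except $b$, suppose $\chi<1$, and put $m=K-|I|$. If $m=0$, then (3.4) shows that $\mathcal A_{I,s}$ does not occur.

For $m\ge1$, we use the Loomis–Whitney inequality [12]: a nonempty subset $\mathcal A$ of a product of $m$ finite uniform spaces satisfies $\mathbb P(\mathcal A)^{m-1}\le\prod_i\mathbb P(\mathcal A_i)$, where $\mathcal A_i$ is the projection forgetting coordinate $i$. Since $\mathcal L_i$ does not depend on $b_i$,
$$\mathbb P_b(\mathcal A_{I,s})\le\Big(\chi\prod_{i\notin I}\mathbb P_b(s\in\mathcal L_i)\Big)^{1/m}\le\frac{\chi^{1/K}}m\sum_{i\notin I}\mathbb P_b(s\in\mathcal L_i).$$
By (3.2), the sum of this bound over all $s$ is at most $CD_j\chi^{1/K}$. Given $j$, the probability that some $\mathcal A_{I,s}$ occurs is therefore at most
$$\mathbb P(\chi\ge1)+CD_j(\mathbb E\chi)^{1/K}\le CD_j\,e^{-D_j/(2K)} .$$
This is $o(1)$ because $D_j\ge J$. ∎

### 3.5. Proof of Theorem 1(b)

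The idea is that $R_{uv}$ behaves like a nonzero analytic function of $\theta_{uv}$. Degrees near $u$ are tight. It thus suffices to fix $l\le d$ and treat the $l$th neighbor $v$ of $u$, on the event $\mathcal D$ that $v$ exists and both degrees are at most $d$.

Freeze everything except $z=e^{2\theta_{uv}}$. Then $\mu\propto z\mu_++\mu_-$, where $\mu_\pm$ is the restriction to $\{X_uX_v=\pm1\}$ of the model with $\theta_{uv}=0$.

**Step 1: Quadratic penalties.** Consider a regression in which $w=\sum_i\xi_iw_i$ for fixed vectors $w_i$, and the penalty is a positive definite quadratic form $Q(\xi)\ge\|w\|_2^2$. Let $Z$ be its residual and $g(z)=\langle ZX_v\rangle_\mu$.

On pairs $(f,\xi)$, define the bilinear form $\mathcal B_z=z\mathcal B_++\mathcal B_-$, where
$$\mathcal B_\pm\big((f,\xi),(f',\xi')\big)=\sum_x\big[f(x)f'(x)+Q(\xi,\xi')\big]\mu_\pm(x).$$
The regression is the $\mathcal B_z$-orthogonal projection of $(X_u,0)$ onto the space of pairs $(a+w\cdot X,\xi)$. In a $\mathcal B_1$-orthonormal basis, $\mathcal B_z$ has matrix $zT+(I-T)$ with $0\preceq T\preceq I$.

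For $\operatorname{Re}z>0$, the eigenvalues of this matrix have modulus between $\min(\operatorname{Re}z,1)$ and $\max(|z|,1)$. So does the total mass of $z\mu_++\mu_-$. Hence $g$ extends analytically to this half-plane, with
$$|g(z)|\le\rho(1+\rho),\qquad\rho=\frac{\max(|z|,1)}{\min(\operatorname{Re}z,1)}.\tag{3.5}$$

For real $z$, flipping $X_u$ shows that $\mu(X_u\ne X_v)\le e^{2\beta d}/z$. Given $X_u=X_v$ and all other spins, the common spin has variance at least $c_2=\cosh^{-2}(2\beta d)$. The optimal value of the regression equals $\langle ZX_u\rangle$, so
$$\langle ZX_u\rangle\ge\min_{t\in\mathbb R}\big\{\mu(X_u=X_v)\,c_2(1-t)^2+t^2/2\big\}\ge\mu(X_u=X_v)\,c_2/3 .$$
Here $t$ is the sum of the coefficients of $X_u$ and $X_v$. Also, $|g(z)-\langle ZX_u\rangle|\le2\mu(X_u\ne X_v)^{1/2}$. Thus $|g(z_0)|\ge c_2/6$ for some $z_0=z_0(\beta,d)$.

Let $\mathcal F$ be the family of all analytic functions satisfying this lower bound and (3.5). It is compact by Montel's theorem and does not contain zero. By Hurwitz's theorem, there is $m=m(\beta,d)$ such that every member has fewer than $m$ zeros in $[e^{-2\beta},e^{2\beta}]$. Consequently,
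$$\gamma(z_1,\dots,z_m):=\min_{g\in\mathcal F}\max_i|g(z_i)|>0$$
whenever the $z_i$ are distinct points of that interval.

**Step 2: The penalty $\Omega_j$.** Resample $\theta_{uv}$ independently $m$ times, obtaining $z_1,\dots,z_m$. Each resulting model has the original law. Let $w_i$ be its $\Omega_j$-minimizer, and set $Q(\xi)=\sum_i\xi_i^2\,\Omega_j(w_i)$, omitting zero vectors. For large $J$,
$$Q(\xi)\ge\Omega_j(w)/m\ge\Omega_{j-1}(w)\ge\|w\|_2^2 .$$

At $z_i$, both $w_i$ and the minimizer of the quadratic problem have $\Omega_{j-1}$-objective at most $\mathcal E_u(\Omega_j)$. By Lemma 1(a),
$$|g(z_i)-R_{uv}(z_i)|^2\le4\big[\mathcal E_u(\Omega_j)-\mathcal E_u(\Omega_{j-1})\big],$$
and the right side has mean at most $4/J$. Jensen's inequality now gives
$$\mathbb P(\mathcal D,\ |R_{uv}|\le\tau)^m\le\mathbb P\big(\mathcal D,\ \max_i|R_{uv}(z_i)|\le\tau\big)\le\mathbb P(\gamma\le2\tau)+o(1).$$
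Since $\pi$ has no atoms, $\gamma>0$ almost surely. Its law does not depend on $p$ or $J$, so the claim follows by taking $\tau$ small. ∎

## 4. Consequences for graph structure estimation

### 4.1. Nodewise regression

Suppose that we are given a symmetric matrix $\widehat\Sigma$ with $\|\widehat\Sigma-\Sigma\|_{\max}\le\delta$. We may assume $\widehat\Sigma\succeq0$. Otherwise, as in [7], semidefinite programming finds a positive semidefinite matrix within $2\delta$ of it, which changes only constants.

**Algorithm 1 (parameters $J$ and $\tau$).** For each vertex $u$, run the following steps for $j=1,\dots,J$, and return the most frequent answer.

1. For each $s$, minimize $(e_s-w)^T\widehat\Sigma(e_s-w)+\Omega_j(w)$, and take $\widehat\Sigma(e_s-w)$ as row $s$ of $\widehat R$. Form $\widehat R^*$ in the same way from $\Omega_j^*$.
2. Form the candidate set $\mathcal C=\{s\ne u:|\widehat R_{us}|>\tau,\ |\widehat R^*_{us}|>\tau\}$.
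3. Keep each $s\in\mathcal C$ for which no other $v\in\mathcal C$ satisfies $\min(|\widehat R^*_{uv}|,|\widehat R^*_{vs}|)>|\widehat R^*_{us}|$. Give it the sign of $\widehat R^*_{us}$.

Step 3 is a local form of the Chow–Liu principle [5], also used in ARACNE [13]. The programs in step 1 are convex and need only be solved to constant accuracy, so the running time is polynomial in $p$.

**Theorem 2.** *Fix any $c$, $\beta$ and field law, and any atomless $\pi$. For every $\varepsilon>0$, there are constants $J$, $\tau$ and $\delta>0$ such that the following holds for all large $p$. There is a set $V_*\subseteq V$, determined by the model, with $\mathbb E|V\setminus V_*|\le\varepsilon p$. For every input satisfying $\|\widehat\Sigma-\Sigma\|_{\max}\le\delta$, Algorithm 1 returns the exact signed neighborhood of every $u\in V_*$.*

The errors in $\widehat\Sigma$ may be adversarial.

*Proof.* We first bound the effect of these errors. Every penalty used satisfies $\Omega(w)\ge\kappa_0\|w\|_1^2$. For $\delta\le1$, both the population and the empirical minimizer therefore satisfy $\|e_s-w\|_1\le3/\sqrt{\kappa_0}$. At either point, the two objectives differ by at most $9\delta/\kappa_0$. So the empirical minimizer has population excess at most $18\delta/\kappa_0$, and Lemma 1(a) gives
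$$\max\big(\|\widehat R-R\|_{\max},\ \|\widehat R^*-R^*\|_{\max}\big)\le8\sqrt{\delta/\kappa_0}.\tag{4.1}$$

Put $\vartheta=\tanh\beta$ and $\zeta=(1-\vartheta)\tau/4$. Choose $\tau$, then $r\ge2$, then $J$. By Theorem 1 and Proposition 1, the following hold with probability at least $1-\varepsilon/2$ for large $p$:

- every neighbor $v$ of $u$ has $|R_{uv}|\ge2\tau$ and $|\bar\Sigma_{uv}|\ge2\tau$;
- every $s$ at distance at least $r$ has $|R_{us}|\le\tau/2$;
- the $r$-neighborhood is a tree, on which $|R^*-\bar\Sigma|\le\zeta/2$ entrywise.

Finally, choose $\delta$ so that the bound (4.1) is at most $\zeta/2$. Then $\mathcal C$ contains all neighbors of $u$ and lies inside the tree, where $|\widehat R^*-\bar\Sigma|\le\zeta$.

Suppose that $s\in\mathcal C$ is not a neighbor, and let $v$ be the neighbor of $u$ on the path to $s$. We have $|\bar\Sigma_{us}|\ge3\tau/4$. By Proposition 1(i), both $|\bar\Sigma_{uv}|$ and $|\bar\Sigma_{vs}|$ exceed $|\bar\Sigma_{us}|$ by at least $3\zeta$. Hence $s$ is discarded.

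Suppose instead that $s$ is a neighbor and $v$ is another candidate. Either $s$ lies between $u$ and $v$, or $u$ lies between $s$ and $v$. In both cases,
$$\min(|\bar\Sigma_{uv}|,|\bar\Sigma_{vs}|)\le\vartheta|\bar\Sigma_{us}|\le|\bar\Sigma_{us}|-8\zeta .$$
Hence $s$ is kept, and its sign is correct by Proposition 1(ii).

Let $V_*$ consist of the vertices for which the three properties hold for more than half of the values of $j$. Markov's inequality gives $\mathbb E|V\setminus V_*|\le\varepsilon p$. ∎

### 4.2. Missing and pooled data

**Corollary 1.** *In the setting of Theorem 2, there is a constant $C$ such that, if $n\ge C\log p$, the signed neighborhoods of all vertices in $V_*$ are recovered with probability at least $1-1/p$ in either of the following cases.*

(a) *The records are i.i.d. draws from $\mu$, entries are missing independently of the draws, and every pair of coordinates is jointly observed in at least $n$ records.*

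(b) *There are $n$ independent observations, each the sum of $m$ i.i.d. draws from $\mu$, where $m$ is known and arbitrary.*

*Proof.* In case (a), estimate each first and second moment from the available records, and apply Hoeffding's inequality. In case (b), divide the observations by $\sqrt m$. They then have covariance $\Sigma$ and centered coordinates that are $1$-sub-Gaussian, so Bernstein's inequality applies to the sample covariance. In both cases, a union bound gives $\|\widehat\Sigma-\Sigma\|_{\max}\le\delta$ with the stated probability. ∎

Case (a) allows each record to reveal only two coordinates, so that no moment of order three can be estimated.

## 5. Discussion

On sparse random graphs, the covariance matrix of an Ising model retains an efficiently usable description of the graph at every temperature. One regularized regression identifies the nearby vertices, and a second orders them along the local tree. The proof does not require knowing the phase of the model.

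Several questions remain. The constants come from pigeonholing over a tower of scales, so the result establishes tractability without giving a practical tuning rule. We do not recover every vertex, nor the magnitudes of the couplings. Couplings equal to $\pm\beta$ are covered by Theorem 1(a) and Proposition 1, but our proof of Theorem 1(b), and hence of Theorem 2, needs an atomless law. An arbitrarily small continuous perturbation of the couplings is enough.

## Appendix A. Proofs of the lemmas

**Proof of Lemma 1.** For (a), the objective is the squared norm of the residual plus a convex function. Expand the square at the minimizer and use first-order optimality. The two consequences follow by taking as competitor the minimizer for $A$, or for $\Omega'$.

For (b), condition on $X_B$ and perturb the minimizer by $t(\alpha,\omega)$. Since $\sqrt\Omega$ is a norm, letting $t\to0$ from either side bounds the absolute conditional inner product by $\sqrt{\Omega(w)\Omega(\omega)}\le\sqrt{\Omega(\omega)}$. Now average over $X_B$ and use Jensen's inequality.

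For (c), the two measures have the same conditional laws given $X_B$. The quantity $\Delta_u(A,B)$ is the minimum, over coefficients depending on $X_A$, of the mean excess over the conditional optimum given $X_B$. This excess is a nonnegative function of $X_B$, and it is the same function for both measures. ∎

**Proof of Lemma 2.** We build unconditional predictors from the conditional ones. On the event $X_A=\sigma$, the vector of residuals satisfies
$$X-Z^A=m_\sigma+W_\sigma(X-m_\sigma),$$
where $m_\sigma$ is the conditional mean and every row $w$ of $W_\sigma$ has $\Omega(w)\le1$.

Concatenate all the matrices $W_\sigma$ and $m_\sigma\mathbf 1^T/p$ into a $p\times2qp$ matrix $W$. Then $X=Z^A+W\xi$ for a random vector $\xi$ with $\|\xi\|_\infty\le2$. Each row of $W$ has squared $\ell_2$-norm at most $2q/\lambda$, and $\ell_1$-norm at most $\ell=2q/\sqrt\kappa$. If $\kappa=0$, let $\ell\ge1$ be any bound on these $\ell_1$-norms.

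Set $d_v=1+\ell^{-1}\sum_s|W_{sv}|$ and $T=W\operatorname{diag}(d)^{-1}W^T\succeq0$. The absolute row sums of $T$ are at most $\ell^2$. Moreover,
$$\operatorname{tr}T\le2qp/\lambda,\qquad\sum_vd_v\xi_v^2\le12qp .$$
Let $m=\lceil6q\ell^2/\eta^2\rceil$ and $Q=(I-T/\ell^2)^m$, so that $0\preceq Q\preceq I$. Since $x(1-x)^{2m}\le1/(2m)$ on $[0,1]$,
$$\|QW\xi\|_2^2\le\|QTQ\|_{\mathrm{op}}\cdot12qp\le\eta^2p .$$

Use the rows of $I-Q$ as regression vectors, with zero intercept. The residual vector is $QX=QZ^A+QW\xi$, so its mean square per vertex is at most $e^A(\Omega)+3\eta$. For the $\ell_2$ penalty,
$$\|I-Q\|_F^2\le\operatorname{tr}(I-Q)\le\frac{m\operatorname{tr}T}{\ell^2}\le\frac{14q^2p}{\eta^2\lambda}.$$
For the $\ell_1$ penalty, the rows of $I-Q$ have $\ell_1$-norm at most $2^{m+1}$, and $m+1\le26q^3/(\kappa\eta^2)$ when $\kappa>0$. Adding the three contributions proves the lemma. ∎

**Proof of Lemma 3.** Let $(\Omega,U')$ denote either $(\Omega_j,\varnothing)$ or $(\Omega',U)$. Fix $n_0$ and a set $S$ with $|S|\le n_0$. Apply Lemma 2 with $A=S\cup U'$ and $\Omega_-=\Omega_{j-1}$.

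For fixed $\eta$, the last two terms of Lemma 2 are $o(1)$. Indeed, $q^2\lambda_-/\lambda$ is at most $4^{n_0}D_{j-1}/D_j$ in the first case and $4^{n_0+N}2^{-N^2}$ in the second. Also, $q^3\le1/\kappa_j$ for large $J$, whereas $1/\kappa_{j-1}$ is triply exponential in $1/\kappa_j$. Since $\eta$ is arbitrary, uniformly over $\nu$ and $S$,
$$\frac1p\sum_s\Delta_s(\varnothing,S\cup U';\nu,\Omega)\le e(\Omega_{j+1})-e(\Omega_{j-1})+o(1).\tag{A.1}$$
For any $\nu$ not depending on $j$, the mean of the right side over $j$ is $o(1)$.

Suppose now that the $r$-neighborhood is a tree, and fix $|I|\le M$. Let $S_l$ be the set of vertices of depth at least $l$ on the paths from $u$ to the terminals indexed by $I$. By telescoping, some $l\in\{1,\dots,r\}$ satisfies
$$\Delta_u(A,B;\mu)\le1/r,\qquad A=S_l\cup U',\quad B=S_{l-1}\cup U' .$$
Delete the at most $M$ path edges between depths $l-1$ and $l$, obtaining a graph $G^-$ and a model $\mu^-$. Two applications of Lemma 1(c) give
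$$\Delta_u(\varnothing,B;\mu)\le L\big[\Delta_u(\varnothing,A;\mu^-)+\Delta_u(A,B;\mu^-)\big]\le L\,\Delta_u(\varnothing,A;\mu^-)+L^2/r .$$
Since $A_I\cup U'\subseteq B$, it suffices to show that, w.h.p., $\Delta_u(\varnothing,A;\mu^-)\le1/r$ for all choices of $I$ and $l$.

Restrict to $|B_{2r}(u)|\le n_0$, which fails with arbitrarily small probability when $n_0$ is large. A violation then provides $m\le M$ edges $(y_i,z_i)$ such that, in the graph with these edges deleted:

- each $y_i$ lies in $B_r(u)$, and this ball has at most $n_0$ vertices;
- the set $S=\bigcup_iB_r(z_i)$ has at most $n_0$ vertices, and $\Delta_u(\varnothing,S\cup U')>1/r$.

Adding $m$ specified edges multiplies the probability of a graph by $(c/(p-c))^m\le(2c/p)^m$. Sum over the at most $n_0^m$ choices of the $y_i$ and the $p^m$ choices of the $z_i$. The probability of a violation is then at most
$$\sum_{m=0}^M(2cn_0)^m\,\mathbb P\big(|S|\le n_0,\ \Delta_u(\varnothing,S\cup U';\mu)>1/r\big),$$
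where now $u,z_1,\dots,z_m$ are independent uniform vertices of the original random graph. Given the model, $S$ is independent of $u$. Each term is therefore $o(1)$, by (A.1) and Markov's inequality. ∎

## Appendix B. Proof of Proposition 1

Put $D=D_{J+1-j}$. In this proof, $U$ consists of $k$ i.i.d. uniform vertices, with $k$ uniform on $\{0,\dots,D^2-1\}$.

The pinning lemma [16, 19] states that, for any spin distribution and $K$ further i.i.d. uniform coordinates $b$,
$$\mathbb E\Big\langle\mathrm{KL}\Big(\operatorname{law}(X_b\mid X_U)\,\Big\|\,\bigotimes_i\operatorname{law}(X_{b_i}\mid X_U)\Big)\Big\rangle\le K^2/D^2.\tag{B.1}$$
To see this, let $H_k\in[0,\log2]$ be the mean entropy of a random coordinate given $k$ random coordinates. This sequence is nonincreasing. For fixed $k$, the left side equals $\sum_{i=0}^{K-1}(H_k-H_{k+i})$, which telescopes on averaging over $k$.

**$R^*$ is close to a conditional covariance.** By (B.1) with $K=2$ and Pinsker's inequality, the mean of $\operatorname{cov}(X_s,X_v\mid X_U)^2$ over random $s,v$ is at most $8/D^2$.

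In a regression with penalty $\lambda\|w\|_2^2$, the choice $w=0$ has excess at most $\lambda^{-1}\sum_v\operatorname{cov}(X_s,X_v)^2$. Apply this conditionally on $X_U$, with $\lambda=p/D$. By Lemma 1(a), the mean squared distance between $Z_s^U$ and $X_s-\langle X_s\mid X_U\rangle$ is at most $8/D$.

Next, apply Lemma 2 to $\Omega_j^*$ and $\Omega_{j-1}^*$. Here $q^2\lambda_-/\lambda\le4^{D^2}D/D_{J+2-j}=o(1)$. Telescoping over $j$ shows that the mean of $\Delta_s(\varnothing,U)$ is $o(1)$. Hence the quantities
$$\epsilon_s=\big\|Z_s(\mu,\Omega_j^*)-X_s+\langle X_s\mid X_U\rangle\big\|_\mu$$
satisfy $\mathbb E\epsilon_u^2=o(1)$. By Cauchy–Schwarz,
$$\mathbb E\sum_{s\in B_r(u)}\epsilon_s=\mathbb E\big[\epsilon_u|B_r(u)|\big]=o(1),\qquad\big|R^*_{sv}-\langle\operatorname{cov}(X_s,X_v\mid X_U)\rangle_\mu\big|\le\epsilon_s .$$

**The conditional laws are close to tree models.** Use the cavity representation, and apply (B.1) to $\nu_0$. On average, $\nu_0(x_b\mid x_U)$ is within $o(1)$ in total variation of the product of its marginals.

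Substituting this product in (2.1) gives an Ising model on $\mathcal T$ in which only the fields at the terminals have changed. The tree weights are bounded above and below. They therefore increase total variation distances, and the probabilities of the values of $X_U$, by at most a constant factor.

Let $\bar\Sigma$ be the average of the covariance matrices of these tree models, weighted by $\mu(x_U)$. We have shown that, w.h.p., it is within $\varepsilon$ of $R^*$ on $\mathcal T$.

**Ordering.** Consider an edge $(v,v')$ with coupling $\theta$ in a tree model. Given the spins on the side of $v$, the mean of $X_{v'}$ is $\tanh(h+\theta X_v)$ for an effective field $h$. This is affine in $X_v$, with slope
$$\frac{\sinh2\theta}{\cosh2h+\cosh2\theta}.$$
Extending a path across the edge multiplies the covariance of its endpoints by this slope. The slope has the sign of $\theta$ and modulus at most $\tanh\beta$. In particular, each covariance has the same sign in all the tree models being averaged. The inequality in (i) therefore survives averaging.

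For (ii), the neighbor $v$ is interior because $r\ge2$, so its effective field satisfies $|h|\le\beta d$. The slope then has modulus at least $|\theta_{uv}|/\cosh(2\beta d)$. Since $\operatorname{var}(X_u)\ge\cosh^{-2}(\beta(d+1))$ in every tree model, (ii) follows. ∎
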